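# The Boundary Penalty in Sobolev Training for Burgers' Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev training of physics informed neural networks strengthens the residual and initial terms of the loss, but usually leaves the boundary term in $L^2$. We ask whether that term enforces the Dirichlet condition for the viscous Burgers system in dimension $d$. We prove that an $L^p$ boundary penalty does so if and only if $p\ge d+1$, with no a priori bound on the network. Below this exponent, take any smooth solution with the same initial value whose boundary values differ from the prescribed ones by an arbitrary slip and an arbitrary inflow. It is a limit of networks whose loss tends to zero, whatever Sobolev norms are used in the other two terms. Hence the traditional $L^2$ penalty is exactly critical in one dimension and fails in every higher dimension. In one dimension we also characterize the smooth limits of exact solutions when $p<2$.

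## 1 Introduction

Physics informed neural networks (PINNs) [2] solve an evolution equation by minimizing the sum of a residual term, an initial term and a boundary term. The method rests on the expectation that a small loss forces a small error.

Son, Jang, Han and Hwang [1] proposed to measure these terms in Sobolev norms. Their three losses for Burgers' equation contain increasingly many derivatives of the residual and of the initial error, but all three keep the boundary error in $L^2$. Their convergence proof is one-dimensional, and it removes the boundary term by multiplying the network by a function that vanishes on the boundary. This leaves a question about the one term that was not strengthened. If the loss tends to zero and the networks converge, must the limit satisfy the boundary condition?

For the heat equation it must. For Burgers' equation it need not, even in the plane. Our contributions are the following.

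1. For $p<d+1$, we construct exact solutions with exact initial values whose boundary errors tend to zero in $L^p$, and which converge to the solution of a different boundary value problem. Any additional slip and inflow can be prescribed.
2. For $p=d+1$, we prove a linear error bound whose constants do not depend on the network.
3. For $d=1$ and $p<2$, we show that the Dirichlet condition relaxes exactly to an inequality.

## 2 Related works

For linear problems, an $L^2$ boundary penalty costs regularity but preserves convergence. For the Poisson equation it controls the error in $H^{1/2}$ [3], and in no higher Sobolev norm [4]. Error bounds with penalized boundary values are also known for viscous conservation laws [5] and for the Navier–Stokes equations [6]. Their constants depend on uniform norms of the network or of its derivatives, which the loss does not control. Theorem 4.2 shows that, for the Burgers system with $d\ge2$, some such dependence is unavoidable.

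Other failures of residual minimization concern the interior terms. Wang, Li, He and Wang [7] showed that $L^p$ residuals with small $p$ do not control the error for a high-dimensional Hamilton–Jacobi–Bellman equation on the whole space. Counterexamples for the BGK model appear in [8], and for first-order equations in [9]. Jenssen [10] obtained non-uniqueness for the Burgers system on $\mathbb R^d$ in supercritical spaces from radial Cole–Hopf waves. Our jets are modelled on such waves. However, a radial wave issued from a wall spreads along it and is charged by the penalty. We need waves confined to a cone, and we construct them without a Cole–Hopf formula.

Theorem 4.1 uses the small-data method familiar from the Navier–Stokes equations with rough boundary data [11, 12]. The one-dimensional barrier in Section 7.3 comes from Hopf's transformation [13]. The idea that many negligible defects can add up to a finite effect goes back at least to Cioranescu and Murat [14]. We know of no earlier result in which a vanishing boundary penalty produces a different Dirichlet condition for this equation.

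## 3 Loss Functions

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with smooth boundary and **inward** unit normal $\nu$. Put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and
$$Pv=v_t+(v\cdot\nabla)v-\Delta v .$$
Any positive viscosity reduces to this case by scaling. A *solution* is a field $v\in C^\infty(\overline Q;\mathbb R^d)$ with $Pv=0$. We fix a solution $u$, with initial value $u_0$ and boundary values $g$. A *network* is a tanh network of any finite size.

We consider the losses
$$\mathcal L_p(v)=\mathcal L_{GE}(v)+\mathcal L_{IC}(v)+\|v-g\|_{L^p(\Sigma)}^p,\qquad 1\le p<\infty .$$
We require only that $\mathcal L_{GE}$ and $\mathcal L_{IC}$ be nonnegative, be continuous on some $C^k(\overline Q)$, and vanish when $Pv=0$ and $v(0)=u_0$. This covers the interior terms of the Burgers losses in [1], and Sobolev norms of every finite order. The traditional loss is
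$$\mathcal L^{(0)}(v)=\|Pv\|_{L^2(Q)}^2+\|v(0)-u_0\|_{L^2(\Omega)}^2+\|v-g\|_{L^2(\Sigma)}^2 .$$

A loss is *consistent* if every sequence of networks whose loss tends to zero converges to $u$ in measure on $Q$.

## 4 Theoretical Results

The three theorems of this section are proved in Section 7.

### 4.1 The critical exponent

**Theorem 4.1.** *Let $r=(d+2)/2$. For $v\in C^\infty(\overline Q;\mathbb R^d)$, set*
$$\mathcal E(v)=\|Pv\|_{L^r(Q)}+\|v(0)-u_0\|_{W^{2,r}(\Omega)}+\|v-g\|_{L^{d+1}(\Sigma)} .$$
*There are $\varepsilon_0,C>0$, depending only on $\Omega$, $T$ and $u$, such that $\mathcal E(v)\le\varepsilon_0$ implies*
$$\|v-u\|_{L^{d+2}(Q)}\le C\,\mathcal E(v).$$
*If $d=1$, the norm of $W^{2,r}(\Omega)$ may be replaced by that of $L^2(\Omega)$. In particular, $\|v-u\|_{L^3(Q)}^2\le C\mathcal L^{(0)}(v)$ when $d=1$ and the loss is small.*

### 4.2 Below the critical exponent

**Theorem 4.2.** *Let $1\le p<d+1$. Let $V$ be a solution with $V(0)=u_0$ and*
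$$(V-g)\cdot\nu\ge0\quad\text{on }\Sigma. \tag{4.1}$$
*Then there are solutions $v_n$ with $v_n(0)=u_0$ and*
$$\|v_n-g\|_{L^p(\Sigma)}\to0,$$
*such that $v_n\to V$ in $L^1(Q)$ and uniformly on compact subsets of $[0,T]\times\Omega$.*

Condition (4.1) involves no smallness and places no restriction on the tangential components.

**Theorem 4.3.** *If $d=1$ and $V$ is a solution for which a sequence as in Theorem 4.2 exists, then (4.1) holds.*

**Corollary 4.4.** *If $p<d+1$, every $V$ in Theorem 4.2 is a limit, in the same sense, of networks with $\mathcal L_p\to0$. In particular, $\mathcal L_p$ is not consistent. If $p\ge d+1$ and the interior terms control the first two terms of $\mathcal E$, then $\mathcal L_p$ is consistent.*

*Proof.* Networks are dense in $C^k(\overline Q)$ [16], so each $v_n$ can be replaced by a network. A solution $V\ne u$ satisfying (4.1) is obtained from the boundary values $g+\beta\nu$, where $\beta\in C_c^\infty(\Sigma)$ is nonnegative and nonzero. The last assertion follows from Theorem 4.1. ∎

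**Remark 4.5.** Theorem 4.2 also holds for the norm of $L^p(0,T;W^{l,q}(\partial\Omega))$ whenever $2/p+(d-1)/q>l+1$. The only change is in Step 1 of Section 7.3, where this norm of $h$ is at most $CR^Ct_0^{(2/p+(d-1)/q-l-1)/2}$. Thus $l$ tangential derivatives in $L^2$ do not suffice when $d>2l+1$. On the other hand, $H^1(\Sigma)\subset L^{d+1}(\Sigma)$ for $d\le3$, so a first-order space-time boundary term suffices in these dimensions.

## 5 Examples

Both examples are analytical.

### 5.1 A fluid at rest

Let $\Omega$ be the unit disc and $u=0$. Let $V$ start from rest and have boundary values $\omega(t)(-x_2,x_1)$, where $\omega$ is smooth and vanishes near $t=0$. By Corollary 4.4, there are networks whose Sobolev loss for the fluid at rest, with an $L^2$ boundary term, tends to zero. They converge to the flow $V$ driven by the rotating wall.

### 5.2 The error norm in one dimension

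Let $\Omega=(0,1)$. Add the pulse $\varepsilon\lambda\chi(\lambda^2(t-T/2))$ to $g$ at $x=0$, where $\chi$ is a bump function equal to one near zero. The resulting solution $v$ has loss $C\varepsilon^2$.

For large $\lambda$, the maximum principle and (F2) below give $|v_x|\le C\lambda^2$. Hence $|v-u|\ge\varepsilon\lambda/2$ on a rectangle of duration $c\lambda^{-2}$ and width $c\varepsilon/\lambda$. Letting $\lambda\to\infty$ shows that the loss controls neither $L^m(Q)$ with $m>3$ nor $L^\infty(0,T;L^2)$. So the exponent 3 in Theorem 4.1 is optimal, and [1, Theorem 4.1] needs the exact boundary values used in its proof.

## 6 Discussion and Conclusion

For the Burgers system with $d\ge2$, no number of derivatives in the interior terms compensates for an $L^2$ boundary penalty. Given sufficiently strong interior terms, consistency is restored by imposing the boundary values exactly or by penalizing them in $L^{d+1}$. By Hölder's inequality, it is also restored by bounding the network uniformly on $\Sigma$.

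Our networks have tall, narrow boundary spikes, and we do not claim that gradient descent finds them. The results concern what the value of the loss can certify. We have not determined whether (4.1) is necessary when $d\ge2$.

## 7 Proofs for the Theorems in Section 4

### 7.1 Preliminaries

Write $\rho(x)=\operatorname{dist}(x,\partial\Omega)$ and $[w]=|w|+\rho|\nabla w|$. We use four standard facts.

**(F1)** Let $U$ be a solution on a time interval, and let $h$ be smooth and vanish near the initial time. There is a unique solution with the initial value of $U$ and boundary values $U+h$, and it depends continuously on $h$. A solution can be continued along any smooth continuation of its boundary values. These statements follow from the maximum principle for $|v|$ and classical parabolic theory [15].

**(F2)** Let $M\ge1$, and let $v$ be a solution with $|v|\le CM$ on $[t-M^{-2},t]\times\overline\Omega$. Suppose that the derivatives of its boundary values of order $j$ in time and $k$ in space are bounded by $C_{jk}M^{1+2j+k}$. Then $|\nabla^kv(t)|\le C_kM^{k+1}$ for every $k$. This follows by rescaling to $M=1$ and applying the local $L^p$ and Schauder estimates [15, Ch. IV].

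**(F3)** For $k<n$, small $\lambda>0$ and $x\in\overline\Omega$,
$$\lambda^k|\nabla^kw(x)|\le C_n\Big(\lambda^{-d-1}\int_{\Omega\cap B(x,\lambda)}\rho|w|+\lambda^n\|\nabla^nw\|_\infty\Big).$$
To see this, expand $w$ in an interior cone with vertex $x$. Then use the equivalence of norms for polynomials on a ball of radius $c\lambda$ on which $\rho\ge c\lambda$.

**(F4)** The kernel $G$ of the Dirichlet heat semigroup $e^{t\Delta}$ satisfies
$$|\nabla_x^j\nabla_z^kG(t,x,z)|\le Ct^{-(d+j+k)/2}e^{-c|x-z|^2/t},\qquad j,k\le1,\quad 0<t\le T .$$
See [15, §IV.16]. The mixed derivative follows from symmetry and the semigroup property.

Let $K(t,x)=\mathbf 1_{(0,T)}(t)\,t^{-(d+1)/2}e^{-c|x|^2/t}$, with a smaller $c$. The kernel $G$ vanishes when either $x$ or $z$ lies on $\partial\Omega$. The mean value theorem and the inequality $\rho(x)\le\rho(z)+|x-z|$ therefore give
$$[G(t,\cdot,z)](x)\le C\rho(z)\min\{1,\rho(x)/\sqrt t\}\,K(t,x-z). \tag{7.1}$$
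Define
$$\mathcal Gf=\int_0^te^{(t-t')\Delta}f(t')\,dt',\qquad \mathcal Hh=\int_0^t\!\!\int_{\partial\Omega}\partial_{\nu(z)}G(t-t',x,z)\,h(t',z)\,dS\,dt' .$$
By (7.1), $[\mathcal Gf]\le CK*(\rho|f|)$, where $*$ is space-time convolution and functions are extended by zero.

We have $K\in L^{(d+2)/(d+1),\infty}$, so $h\mapsto[\mathcal Hh]$ maps $L^1(\Sigma)$ into this weak space. It also maps $L^\infty$ into $L^\infty$, because
$$\int_0^t\!\!\int_{\partial\Omega}\frac{\rho(x)}{\sqrt{t-t'}}K(t-t',x-z)\,dS\,dt'\le C\int_0^\infty\rho\,t^{-3/2}e^{-c\rho^2/2t}\,dt\le C. \tag{7.2}$$
Marcinkiewicz interpolation and the weak Young inequality yield
$$\|[\mathcal Hh]\|_{L^{d+2}(Q)}\le C\|h\|_{L^{d+1}(\Sigma)},\qquad \|K*f\|_{L^{d+2}}\le C\|f\|_{L^{(d+2)/2}}. \tag{7.3}$$

**Lemma 7.1.** *Let $m\ge d+2$ and $T'\le T$. Let $\omega,\eta\ge0$ be functions on $(0,T')\times\Omega$, with $\omega$ bounded and*
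$$\omega\le\eta+C_0K*(\omega+\omega^2).$$
*If $\|\eta\|_m\le\varepsilon_1$, then $\|\omega\|_m\le C\|\eta\|_m$. If moreover $m>2d+4$, then $\omega\le\eta+C\|\eta\|_m$. The constants $\varepsilon_1>0$ and $C$ depend only on $C_0,m,\Omega,T$.*

*Proof.* Convolution with $K$ maps $L^{m/2}$ into $L^m$, by (7.3) or by Young's inequality. Also $\|e^{-\Lambda t}K\|_1\le C\Lambda^{-1/2}$. Fix $\Lambda$ large, and let $X(t')$ be the $L^m$ norm of $e^{-\Lambda t}\omega$ on $(0,t')\times\Omega$. Then
$$X\le\|\eta\|_m+\tfrac12X+CX^2 .$$
Since $X$ is continuous and $X(0)=0$, the first claim follows. For $m>2d+4$, convolution with $K$ maps $L^{m/2}$ into $L^\infty$, which gives the second. ∎

### 7.2 Proof of Theorem 4.1

Let $w=v-u$, $w_0=w(0)$ and
$$\mathcal N=(w\cdot\nabla)w+(u\cdot\nabla)w+(w\cdot\nabla)u .$$
Green's formula gives $w=H-\mathcal G\mathcal N$, where
$$H=w_0+\mathcal H(v-g-w_0)+\mathcal G(Pv+\Delta w_0).$$
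Since $W^{2,r}\subset W^{1,d+2}\cap C(\overline\Omega)$, (7.3) shows that $\|[H]\|_{d+2}\le C\mathcal E(v)$. Moreover $\rho|\mathcal N|\le C([w]+[w]^2)$. We conclude by Lemma 7.1 with $\omega=[w]$ and $\eta=[H]$.

If $d=1$, write instead $H=e^{t\Delta}w_0+\mathcal H(v-g)+\mathcal G(Pv)$, and use $\|e^{t\Delta}w_0\|_{L^3(\Omega)}\le Ct^{-1/12}\|w_0\|_2$. Here $\mathcal N=(uw+w^2/2)_x$, so integration by parts gives $|\mathcal G\mathcal N|\le CK*(|w|+w^2)$. Lemma 7.1 now applies with $\omega=|w|$ and $\eta=|H|$. ∎

### 7.3 A single jet

The building block for Theorem 4.2 is a jet shaped like the exact solution $x/t$, of length comparable to $R\sqrt t$. It can be launched through a very small part of the boundary at negligible cost. We show that it survives, and then reduce its strength until it has a prescribed first moment.

Fix $p<d+1$, $m=2d+5$, and $\kappa>0$ with
$$\kappa\,\big(1+m(4d+13)\big)<1 .$$
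For small $s>0$, put
$$R=s^{-\kappa},\qquad \tau=s^2R^{-4},\qquad t_0=s^N,$$
where $N\ge3$ is so large that $R^{p+d}t_0^{(d+1-p)/2}\le s^{p(d+3)}$. Fix also a small $\alpha>0$. From now on, constants may depend on $\alpha$ but not on $s$, and $s$ is sufficiently small.

**Proposition 7.2.** *Let $z_0\in\partial\Omega$, $b\in\mathbb R^d$ and $\mu$ satisfy*
$$b\cdot\nu(z_0)\ge\alpha,\qquad |b|\le1/\alpha,\qquad 0<\mu\le s^{d+1}/\alpha .$$
*Let $U$ be a solution on $[0,\tau]\times\overline\Omega$ whose boundary values are a time translate of $g$. Assume that $|U|\le1/s$ and $|\nabla^kU|\le C_ks^{-k-1}$ for all $k$.*

*Then there is a smooth $h$, compactly supported in $(0,\tau)\times(\partial\Omega\cap B(z_0,s/8))$, with*
$$\|h\|_{L^p}\le s^{d+2},\qquad |\partial_t^j\nabla^kh|\le C_{jk}(R/\sqrt t)^{1+2j+k}, \tag{7.4}$$
*and with the following properties. If $v$ is the solution with $v(0)=U(0)$ and boundary values $U+h$, then $w=v-U$ satisfies:*

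*(a) $w=0$ for $t\le t_0/2$, and $|\nabla^kw|\le C_k(R/\sqrt t)^{k+1}$ for all $k\ge0$;*

*(b) $|\nabla^kw|\le e^{-cR^4}$ for $k\le2$ and $|x-z_0|\ge s/8$;*

*(c) $\big|\int_\Omega\rho\,w(\tau)-\mu b\big|\le\alpha\mu$ and $\int_\Omega\rho|w(\tau)|\le Cs^{d+1}$.*

*Proof.* **Step 1: the boundary pulse.** Set
$$a=\frac{\alpha^2}{20},\qquad E=\frac R{\log^2R},\qquad \delta=4R\sqrt{t_0},\qquad t_1=\Big(\frac{2\delta}{E}\Big)^2=64\,t_0\log^4R .$$
Choose orthonormal coordinates $x=(x_1,x')$ in which $b=|b|e_1$ and $z_0=\delta e_1$. When $d=1$, primed variables are absent.

Since $e_1\cdot\nu(z_0)\ge\alpha^2$, the points of the cone $|x'|\le3ax_1$ satisfy
$$x\notin\overline\Omega\ \text{ if }x_1\le\delta/2,\qquad x\in\Omega\ \text{ if }2\delta\le x_1\le c. \tag{7.5}$$
Let $0\le\chi\le1$ be a product of fixed cutoffs in $t/t_0$, $t/t_1$ and $x/\delta$ such that

- $\chi=1$ on $[t_0,t_1]\times\{|x'|\le2ax_1,\ \delta/2\le x_1\le2\delta\}$;
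- $\chi$ is supported in $[t_0/2,2t_1]\times\{|x'|\le3ax_1,\ \delta/4\le x_1\le3\delta\}$.

For $\theta\in[0,1]$, take
$$h=\theta\chi\,x/t .$$
Then $|h|\le4\delta/t$, and
$$\|h\|_p^p\le C(\delta/t_0)^p\delta^{d-1}t_1\le CR^{p+d}t_0^{(d+1-p)/2}.$$
On the support of $\chi$ we have $\sqrt t\le\delta\le CR\sqrt t$, so (7.4) holds.

Steps 2 to 4 are uniform in $\theta$. With $\mathcal D=\partial_t+v\cdot\nabla-\Delta$,
$$\mathcal Dv=0,\qquad \mathcal Dw=-(w\cdot\nabla)U=O(s^{-2}|w|). \tag{7.6}$$
Since $w=0$ for $t\le t_0/2$, all comparisons start at $t=t_0/2$ or later.

**Step 2: upper bounds.** Let $A=200R$ and $\zeta=r/(2\sqrt t)$. The function
$$\Phi(t,r)=-2\partial_r\log\big(1+e^{A^2}\operatorname{erfc}\zeta\big)=\frac2{\sqrt{\pi t}}\,\frac{e^{A^2-\zeta^2}}{1+e^{A^2}\operatorname{erfc}\zeta}$$
solves the one-dimensional Burgers equation. From $\sqrt\pi\,\zeta\le e^{-\zeta^2}/\operatorname{erfc}\zeta\le C(1+\zeta_+)$ we obtain
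$$0<\Phi\le CR/\sqrt t,\qquad \Phi\ge r/(2t)\ \text{ for }0\le r\le A\sqrt t .$$
For a unit vector $\xi$, put $\overline\Phi=s^{-1}+\Phi(t,\xi\cdot x+20\delta-t/s)$. Then
$$\mathcal D(v\cdot\xi-\overline\Phi)=-(v\cdot\xi-\overline\Phi)\,\partial_r\Phi .$$
On the support of $\chi$, the second argument of $\Phi$ lies in $[15\delta,24\delta]\subset[0,A\sqrt t]$, so $\Phi\ge|h|$ there. The maximum principle gives $v\cdot\xi\le\overline\Phi$ for every $\xi$. Hence $|v|\le CR/\sqrt t$, and (F2) gives (a).

By (7.6), $\mathcal D|w|\le Cs^{-2}|w|$. For large $C'$ and any $\gamma>0$, the function
$$C'Rt_0^{-1/2}\exp\big(\gamma^2t+C't/s^2-\gamma(\xi\cdot x-C'R\sqrt t)\big)$$
satisfies the reverse inequality and dominates $|h|$. It therefore dominates $|w|$. Take $\gamma=s/(100\tau)$ and optimize over $\xi$. Since $R\sqrt\tau=s/R$, this gives $|w|\le e^{-cR^4}$ for $|x-z_0|\ge s/10$. Now (a) and (F3), with $n=3$ and $\lambda=e^{-c'R^4}$ for small $c'$, give (b).

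**Step 3: the direction of $w$.** We claim that
$$|w'|\le4a\,w_1. \tag{7.7}$$
Let $q=|w'|-(3a+\Lambda t/s^2)w_1$, which is nonpositive on the parabolic boundary. Kato's inequality and (7.6) give
$$\mathcal Dq\le Cs^{-2}|w|-\Lambda s^{-2}w_1 .$$
Where $q>0$, we have $|w|\le q+2w_1$ if $w_1\ge0$, and $|w|\le Cq$ if $w_1<0$. For a large fixed $\Lambda$, it follows that $\mathcal Dq\le Cs^{-2}q$ on $\{q>0\}$. Thus $q\le0$. Since $\tau/s^2\to0$, (7.7) follows. In particular $w_1\ge0$.

**Step 4: $w$ is almost radial.** Let $J_k=x_1w_k-x_kw_1$ for $k\ge2$. These functions vanish on the parabolic boundary. A direct computation gives
$$\mathcal DJ_k=U_1w_k-U_kw_1-2(\partial_1w_k-\partial_kw_1)+O(s^{-2}|x||w|).$$
Using (b) where $|x|\ge s$, we find $|\mathcal DJ_k|\le4|\nabla w|+C|w|/s+1$. The dissipation of $|w|^2$ absorbs the gradient term: by (a) and (7.6),
$$\mathcal D\Big(\pm J_k+\frac{t|w|^2}R\Big)\le4|\nabla w|-\frac{2t}R|\nabla w|^2+\frac{CR}t\le\frac{CR}t .$$
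Since $t|w|^2/R\le CR$ and $\log(\tau/t_0)\le C\log R$, the maximum principle yields
$$|J|\le CR\log R. \tag{7.8}$$

**Step 5: a lower bound for $\theta=1$.** Introduce $y=x/\sqrt t$, $\ell=\log(t/t_0)$ and $f=\sqrt t\,w_1\ge0$. We work for $t_0\le t\le\tau$ in the region
$$\mathcal C=\{E\le y_1\le2R,\ |y'|\le2ay_1\}.$$
In this step, gradients are taken in $y$, and $\widetilde O$ denotes a bound up to a fixed power of $\log R$.

By (7.8),
$$\sqrt t\,v=f\,y/y_1+B,\qquad B=\sqrt t\,U+(0,J)/y_1=\widetilde O(1).$$
Regard $B$ as a given coefficient. Then (7.6) and (a) give
$$\mathcal Mf:=f_\ell-\frac f2+\Big(\frac f{y_1}-\frac12\Big)y\cdot\nabla f+B\cdot\nabla f-\Delta f=t^{3/2}\mathcal Dw_1\ge-1. \tag{7.9}$$

We construct a subsolution with a viscous front along $Z=0$, where
$$Z=R\Big(1-\frac{|y'|^2}{a^2y_1^2}\Big)-2E\ell-y_1 .$$
Define
$$\Gamma=\frac{y_1}{2|\nabla Z|^2},\qquad \Psi=\Gamma Z,\qquad \sigma=\frac1{1+e^{-\Psi}},\qquad \underline f=y_1\sigma-E .$$
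We have $y\cdot\nabla Z=-y_1$, so $|\nabla Z|\ge1/2$ in $\mathcal C$. Moreover, $\nabla^kZ$ and $\nabla^k\Gamma$ are $\widetilde O(R^{1-k})$, $1/\Gamma=\widetilde O(1/R)$, and $\Gamma$ does not depend on $\ell$. Consequently
$$\Psi_\ell=-2E\Gamma,\qquad y\cdot\nabla\Psi=-\Gamma y_1+\widetilde O(|\Psi|),\qquad |\nabla\Psi|^2=\tfrac12\Gamma y_1+\widetilde O(|\Psi|),$$
while $\nabla\Psi=\widetilde O(R)$ and $\Delta\Psi=\widetilde O(1)$.

Differentiating $\underline f$, we obtain
$$\mathcal M\underline f=E\big(\tfrac12-\sigma\big)+B_1\sigma+y_1\sigma(1-\sigma)\,I,$$
where
$$I=\Psi_\ell+\Big(\sigma-\frac12-\frac E{y_1}\Big)y\cdot\nabla\Psi+(2\sigma-1)|\nabla\Psi|^2+B\cdot\nabla\Psi-\Delta\Psi-\frac{2\partial_1\Psi}{y_1}-1 .$$
The two terms containing $(\sigma-\frac12)\Gamma y_1$ cancel, which leaves
$$I=-E\Gamma+\widetilde O(R+|\Psi|).$$
If $|\Psi|\le R$, the error is at most $E\Gamma/2$. If $|\Psi|>R$, its contribution is negligible, because $\sigma(1-\sigma)\le e^{-|\Psi|}$. Therefore
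$$\mathcal M\underline f\le E\big(\tfrac12-\sigma\big)-\tfrac12y_1\sigma(1-\sigma)E\Gamma+\widetilde O(1).$$
Suppose that $\underline f\ge0$. If $\sigma\ge3/4$, the first term is at most $-E/4$. Otherwise $y_1\sigma(1-\sigma)\ge E/4$, and the second term is at most $-E^2\Gamma/8$. In both cases,
$$\mathcal M\underline f\le-E/5<-1\quad\text{wherever }\underline f\ge0. \tag{7.10}$$

We now compare $f$ and $\underline f$ on the set where $y\in\mathcal C$ and $x\in\overline\Omega$.

- At $t=t_0$ this set is empty, by (7.5).
- On $\partial\mathcal C$, either $y_1=E$ or $Z\le-R$. In both cases $\underline f<0\le f$.
- If $x\in\partial\Omega$, then (7.5) forces $\delta/2<x_1<2\delta$, and hence $t<t_1$. Thus $\chi=1$ and $f=y_1>\underline f$.

A first point of contact would therefore be interior, with $\underline f=f\ge0$ and $\mathcal Mf\le\mathcal M\underline f$. This contradicts (7.9) and (7.10). Hence $f>\underline f$.

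At $t=\tau$ we have $E\ell=o(R)$. On the ball $|y-\frac R4e_1|\le aR/20$, it follows that $Z>0$ and $f\ge R/20$. In the original variables, $w_1\ge cR^3/s$ on a ball of radius $cs/R$ contained in $\Omega$. Since $w_1\ge0$ and $\kappa d<1$,
$$\int_\Omega\rho\,w_1(\tau)\ge c\,s^dR^{2-d}>\mu|b| .$$

**Step 6: the choice of $\theta$.** The last integral depends continuously on $\theta$ and vanishes at $\theta=0$. Choose $\theta$ so that it equals $\mu|b|$. Then (7.7) and $4a|b|\le\alpha$ give (c). ∎

### 7.4 Proof of Theorem 4.2

Let $\{z_i\}$ be a maximal $s$-separated subset of $\partial\Omega$. Partition $\partial\Omega$ into cells $S_i$ with
$$\partial\Omega\cap B(z_i,s/2)\subset S_i\subset B(z_i,s).$$
When $d=1$, each cell is an endpoint and has measure one. Put
$$T_j=js^2,\qquad \mu_i=s^2|S_i|\asymp s^{d+1},\qquad b_{ij}=(V-g+\alpha\nu)(T_j,z_i).$$
By (4.1), these data are admissible in Proposition 7.2 when $\alpha$ is small.

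We shall launch a jet from every $z_i$ just before each time $T_j$, and treat their combined effect as a jump. Call $W_j$ an *admissible jump* if $W_j=\sum_iW_{ij}+Y_j$, where all terms are smooth and vanish on $\partial\Omega$, each $W_{ij}$ is supported in $B(z_i,s/4)$, and
$$\begin{gathered}\Big|\int\rho\,W_{ij}-\mu_ib_{ij}\Big|\le2\alpha\mu_i,\qquad \int\rho|W_{ij}|\le Cs^{d+1},\\ |\nabla^kW_{ij}|\le Cs^{-k}R^{4d+12}\ \ (k\le2),\qquad \|Y_j\|_{C^2}\le s^3 .\end{gathered} \tag{7.11}$$
Below, $C_*$ denotes constants independent of both $s$ and $\alpha$.

**Lemma 7.3.** *Let $T'\le T$. Suppose that $\tilde v$ is defined on $[0,T')$, starts from $u_0$, is a solution with boundary values $g$ between consecutive times $T_j$, and has admissible jumps at these times. If $\alpha$ is small, and then $s$ is small independently of $T'$, we have*
$$|\tilde v|\le1/s,\qquad \|\tilde v-V\|_{L^m}\le C_*\alpha,\qquad |\tilde v-V|\le C_*\alpha\ \text{ where }\rho\ge\alpha .$$

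*Proof.* Set
$$H(t)=\sum_{0<T_j\le t}e^{(t-T_j)\Delta}W_j,\qquad \eta=[H-\mathcal H(V-g)],\qquad \omega=[\tilde v-V].$$
As in Section 7.2, Duhamel's formula gives $\omega\le\eta+C_*K*(\omega+\omega^2)$. It remains to estimate $\eta$.

If $W=0$ on $\partial\Omega$, then $e^{t\Delta}W=W+\int_0^te^{t'\Delta}\Delta W\,dt'$. Hence, by (F4) and the maximum principle,
$$[e^{t\Delta}W]\le\|W\|_\infty+\rho\big(\|\nabla W\|_\infty+C\sqrt t\,\|\Delta W\|_\infty\big). \tag{7.12}$$
In particular, the $Y_j$ together contribute $O(s)$ to $[H]$.

*Old jumps.* Let $t-T_j\ge s^2$. By (7.1) and (7.11), $[e^{(t-T_j)\Delta}W_{ij}]$ is at most a constant times the part of the integral (7.2) over $(T_{j-1},T_j)\times S_i$, with a smaller $c$. These terms together contribute at most $C$.

*The latest jump.* Let $0\le t-T_j<s^2$. Where $\rho>Rs$, (7.1) shows that the contribution tends uniformly to zero. Where $\rho\le Rs$, (7.12) bounds it by $CR^{4d+13}$. Its $L^m$ norm therefore tends to zero, since $sR^{1+m(4d+13)}\to0$.

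*Away from the boundary.* Fix $\rho_0>0$ and let $\rho(x)\ge\rho_0$. For $z$ near $\partial\Omega$, the kernel $G(t,x,z)$, extended by zero to $t\le0$, is smooth in all variables. On $B(z_i,s/4)\cap\Omega$ we thus have
$$G(t,x,z)=\rho(z)\big(\partial_\nu G(t,x,z_i)+O(s)\big),$$
and likewise for $\nabla_xG$. By (7.11), up to an error that tends uniformly to zero together with its gradient,
$$H(t,x)=\sum_{i,j}\mu_i\,\partial_\nu G(t-T_j,x,z_i)\big((V-g)(T_j,z_i)+\epsilon_{ij}\big),\qquad |\epsilon_{ij}|\le3\alpha .$$
Without the $\epsilon_{ij}$, this is a Riemann sum for $\mathcal H(V-g)$. Using (7.2) for the remaining terms, we conclude that $\eta\le C_*\alpha+o(1)$ uniformly on $\{\rho\ge\rho_0\}$.

Since $[\mathcal H(V-g)]$ is bounded, the three estimates give
$$\|\eta\|_m\le C_*\alpha+C\rho_0^{1/m}+o(1),\qquad \|\eta\|_\infty\le CR^{4d+13}=o(1/s).$$
Choose $\rho_0\le\alpha$ small, then $s$ small, and apply both parts of Lemma 7.1. ∎

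**The construction.** We build a smooth solution $v$ by induction, starting from $v(0)=u_0$. Suppose that $v$ is defined up to time $T_{j-1}$. Let $U_j$ be its continuation to $[T_{j-1},T_j]$ with boundary values $g$, so that $U_1=u$. Set $\tilde v=U_j$ on $[T_{j-1},T_j)$.

The induction hypothesis is that the earlier jumps of $\tilde v$ are admissible. Lemma 7.3 then gives $|U_j|\le1/s$. By (F2), $|\nabla^kU_j|\le C_ks^{-k-1}$ on the window $[T_j-\tau,T_j]$, with constants independent of $j$.

Translate this window to $[0,\tau]$. For each $i$ separately, Proposition 7.2 with data $z_i,b_{ij},\mu_i,U_j$ provides a pulse $h_{ij}$ and a perturbation $w_{ij}$. Let $v$ equal $U_j$ before the window, and continue it across the window with boundary values $g+\sum_ih_{ij}$.

The difference $\psi=v-U_j-\sum_iw_{ij}$ vanishes on $\partial\Omega$ and for $t\le t_0/2$. It satisfies
$$(\partial_t+v\cdot\nabla-\Delta)\psi=-(\psi\cdot\nabla)\Big(U_j+\sum_iw_{ij}\Big)-\sum_{i\ne k}(w_{ij}\cdot\nabla)w_{kj}.$$
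The balls $B(z_i,s/8)$ are disjoint. By (a) and (b), the right side is therefore bounded by $CR^2|\psi|/t+e^{-cR^4}$. The maximum principle gives
$$|\psi|\le e^{CR^2\log R-cR^4}\le e^{-c'R^4}.$$
In particular $|v|\le CR/\sqrt t$. Then (7.4), (F2) and (F3) give $\|\psi(\tau)\|_{C^2}\le e^{-c''R^4}$.

The next jump of $\tilde v$ is $W_j=\sum_iw_{ij}(\tau)+\psi(\tau)$. Let $W_{ij}$ be $w_{ij}(\tau)$ multiplied by a cutoff that equals one on $B(z_i,s/8)$ and is supported in $B(z_i,s/4)$. By (b), the remainder $Y_j$ is exponentially small in $C^2$. The two moment bounds in (7.11) follow from (b) and (c).

For the derivative bound, apply (F3) with $\lambda=s/R^4$ and $n\ge3+1/\kappa$. By (a) and (c),
$$|\nabla^kw_{ij}(\tau)|\le C\lambda^{-k}\big(R^{4(d+1)}+R^{3-n}/s\big)\le Cs^{-k}R^{4d+12},\qquad k\le2 .$$
So $W_j$ is admissible, with constants independent of $j$, and the induction continues. After the last $T_j<T$, continue $v=\tilde v$ with boundary values $g$.

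**Conclusion.** The field $v$ is a solution with $v(0)=u_0$. There are $O(s^{-d-1})$ pulses, so $\|v-g\|_{L^p(\Sigma)}\le Cs$.

Outside the windows, $v=\tilde v$. Within a window, $|v-\tilde v|\le CR/\sqrt t$ everywhere, and $|v-\tilde v|\le e^{-cR^4}$ where $\rho\ge s$. Hence
$$\|v-\tilde v\|_{L^1(Q)}\le Cs^{-2}\cdot s\cdot R\sqrt\tau+o(1)=C/R+o(1).$$
Take $\alpha_n\to0$, and for each $n$ take $s_n$ sufficiently small. Together with Lemma 7.3, these estimates prove Theorem 4.2. ∎

### 7.5 Proof of Theorem 4.3

We may take $\Omega=(0,1)$ and treat only the endpoint $x=0$. Set
$$z=(u-v_n)_+,\qquad \bar z(x)=\int_0^Tz\,dt,\qquad F(x)=\frac12\int_0^Tz\,(u+v_n)\,dt .$$
Since $v_n<u$ wherever $z>0$, we have $F\le\|u\|_\infty\bar z$. Kato's inequality reads
$$z_t+\tfrac12\big(z(u+v_n)\big)_x\le z_{xx}.$$
Integrating in time and using $z(0,\cdot)=0$, we see that $\bar z'-F$ is nondecreasing. Its mean over $[1/2,3/4]$ is bounded uniformly in $n$, by the interior convergence of $v_n$.

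Therefore $\bar z'\le C\bar z+C$ almost everywhere on $(0,1/2)$, and Grönwall's inequality gives $\bar z(x)\le C(\bar z(0)+x)$. Since $\bar z(0)\le\|v_n-g\|_{L^1(\Sigma)}\to0$, passing to the limit yields
$$\int_0^T(u-V)_+(t,x)\,dt\le Cx,\qquad 0<x<\tfrac12 .$$
Letting $x\to0$ gives $V\ge g$ at $x=0$, which is (4.1). ∎

## References

[1] H. Son, J. W. Jang, W. J. Han and H. J. Hwang, *Sobolev training for physics informed neural networks*, arXiv:2101.08932.

[2] M. Raissi, P. Perdikaris and G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys. 378 (2019), 686–707.

[3] Y. Shin, Z. Zhang and G. E. Karniadakis, *Error estimates of residual minimization using neural networks for linear PDEs*, arXiv:2010.08019.

[4] J. Müller and M. Zeinhofer, *Notes on exact boundary values in residual minimisation*, arXiv:2105.02550.

[5] S. Mishra and R. Molinaro, *Estimates on the generalization error of physics-informed neural networks for approximating PDEs*, IMA J. Numer. Anal. 43 (2023).

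[6] T. De Ryck, A. D. Jagtap and S. Mishra, *Error estimates for physics-informed neural networks approximating the Navier–Stokes equations*, IMA J. Numer. Anal. 44 (2024).

[7] C. Wang, S. Li, D. He and L. Wang, *Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?*, NeurIPS 2022, arXiv:2206.02016.

[8] G. Ko, S.-J. Son, S. Y. Cho and M.-S. Lee, *A theory-guided weighted $L^2$ loss for solving the BGK model via physics-informed neural networks*, arXiv:2604.04971.

[9] C. Esteve-Yagüe, R. Tsai and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716.

[10] H. K. Jenssen, *On non-uniqueness for the system $\mathbf u_t+(\mathbf u\cdot\nabla)\mathbf u=\mu\Delta\mathbf u$*, arXiv:2512.19878.

[11] R. Farwig, G. P. Galdi and H. Sohr, *A new class of weak solutions of the Navier–Stokes equations with nonhomogeneous data*, J. Math. Fluid Mech. 8 (2006).

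[12] T. Chang and B. J. Jin, *Solvability of the initial-boundary value problem of the Navier–Stokes equations with rough data*, arXiv:1503.08638.

[13] E. Hopf, *The partial differential equation $u_t+uu_x=\mu u_{xx}$*, Comm. Pure Appl. Math. 3 (1950), 201–230.

[14] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

[16] K. Hornik, *Approximation capabilities of multilayer feedforward networks*, Neural Networks 4 (1991), 251–257.
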